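# An elementary proof of the uniform law of the logarithm for kernel regression M-estimators with a bounded monotone score

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Blondin's theorem on the exact almost sure rate of the maximal deviation of a kernel M-smoother over a compact interval. The score is bounded and monotone, the kernel is a compactly supported density of bounded variation, and the bandwidth covers the whole range of the original theorem. We state explicitly the continuity conditions and the second-order bias bound on which the original proof relies, and without which the printed statement is false. The undersmoothing condition of the theorem forces the bandwidth to decrease polynomially. As a result, Bernstein's inequality on a finite grid replaces all the empirical process theory, and no preliminary rate or expansion of the estimating equation is needed.

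*Key words:* M-smoother, law of the logarithm, Bernstein's inequality, Poissonization.

## 1. Introduction

Consider an i.i.d. sequence $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ in $\mathbb R^2$. Write $f(x,y)$ for the density of $(X,Y)$ and $g(x)=\int f(x,y)\,dy$ for that of $X$. Given a bounded nondecreasing function $\psi$, we wish to estimate a curve $m$ that solves

$$\mathbb E\big[\psi(Y-m(x))\mid X=x\big]=0 .$$

For an odd $\psi$ and symmetric conditional laws, the centre of symmetry is such a curve. It is the usual regression function when the latter exists.

With a kernel $K\ge0$ and a bandwidth $h_n$, put

$$S_n(x;t)=\sum_{i=1}^n\psi(Y_i-t)\,K\Big(\frac{x-X_i}{h_n}\Big).$$

This is a nonincreasing function of $t$. The M-smoother $\hat m_n(x)$ is any real number such that

$$S_n(x;t)\ge0\ \text{ for } t<\hat m_n(x),\qquad S_n(x;t)\le0\ \text{ for } t>\hat m_n(x). \tag{1.1}$$

Every root of $S_n(x;\cdot)$ qualifies. Such a number exists whenever $\psi$ takes both signs, as it does under our assumptions. The results hold for all choices simultaneously.

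Härdle, Janssen and Serfling [9] found almost sure uniform rates for $\hat m_n$, and Härdle [8] studied the limit distribution of its maximal deviation. The exact almost sure constant is due to Blondin [2, Theorem 2.1]. He derives a preliminary rate, expands the estimating equation, and treats the linear term by the method of Einmahl and Mason [7]. That method rests on Talagrand's concentration inequality, a moment bound for Vapnik–Chervonenkis classes, and maximal inequalities. It also underlies the related exact laws in [5], [12] and [14]. We know of no other proof of Blondin's theorem.

Our starting point is that the theorem assumes $nh_n^5/\log(1/h_n)\to0$. In [2] this condition serves only to remove the bias, but it also gives $\log(1/h_n)\ge\frac16\log n$ for large $n$. A sum whose variance is $o(nh_n)$ is then negligible outside an event of probability smaller than any power of $1/n$. So a plain union bound can run over $O(n^4)$ points and over all sample sizes. One application of Bernstein's inequality thus linearizes the problem and discretizes both $x$ and $n$.

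The individual devices are classical. Inverting a monotone estimating equation goes back at least to Huber [10], and it is used in [9] and [2] to get a rate. We use it to get the constant. Bernstein's inequality on a polynomial grid appears in Bahadur [1] and in [9]. Coarse grids, subsequences of sample sizes and Poissonization are familiar from the laws of the logarithm in [13], [4] and [7]. Our tail lower bound is a form of Cramér's tilting argument (see [6, Section 2.3]). The contribution here is the observation above and the short proof that it permits.

Section 2 states the theorem and compares its hypotheses with those of [2]. Section 3 contains the proofs.

## 2. Results

Fix a compact interval $I$ of positive length, and a compact interval $J$ that contains $I$ in its interior. Define

$$r(x;t)=\int\psi(y-t)f(x,y)\,dy,\qquad r_n(x;t)=\int K(s)\,r(x-h_ns;t)\,ds,$$

$$V(x)=\int\psi^2(y-m(x))f(x,y)\,dy,\qquad q(x)=-\partial_t r(x;t)\big|_{t=m(x)} .$$

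We work under the following hypotheses.

$(H.1)$ $\psi$ is bounded and nondecreasing. $K$ is a probability density that vanishes outside some interval $[-A,A]$ and has finite total variation $|K|_v$.

$(H.2)$ On $J$, the density $g$ is bounded, $m$ is Lipschitz, and $r(x;m(x))=0$.

$(H.3)$ $V$ is continuous on $J$, and $\partial_tr$ exists and is continuous on $J\times\mathbb R$. Both $V$ and $q$ are positive on $I$.

$(H.4)$ $\sup_{x\in I}|r_n(x;m(x))|=O(h_n^2)$.

**Theorem 2.1** *Suppose that $(H.1$–$4)$ hold and that*

$$h_n\searrow0,\qquad nh_n\nearrow\infty,\qquad\frac{nh_n}{\log(1/h_n)}\to\infty,\qquad\frac{nh_n^5}{\log(1/h_n)}\to0. \tag{2.1}$$

*Then, for each choice of sign, almost surely,*

$$\lim_{n\to\infty}\Big\{\frac{nh_n}{2\log(1/h_n)}\Big\}^{1/2}\sup_{x\in I}\pm\{\hat m_n(x)-m(x)\}=\sigma:=\max_{x\in I}\Big\{\frac{V(x)}{q^2(x)}\int K^2\Big\}^{1/2}. \tag{2.2}$$

**Remark 2.1** Hypothesis $(H.4)$ is the usual bias bound for a symmetric kernel. It follows from Taylor's formula if $r$ has a bounded second derivative in $x$ on $J\times\mathbb R$. It also holds if $m\in C^2(J)$ and $\partial_tr$ is Lipschitz on $J\times\mathbb R$. Indeed, in that case

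$$r(u;m(x))=-\int_{m(x)}^{m(u)}\partial_tr(u;t)\,dt=q(x)m'(x)(u-x)+O\big((u-x)^2\big),$$

and a symmetric kernel removes the linear term.

We now recover the theorem of [2]. There, $K$ is a symmetric compactly supported density, and $\psi$ is bounded, monotone and piecewise $C^2$, with $\mathbb E[\psi(Y-m(x))\mid X=x]=0$. On $I$, the density $g$ is continuous and positive, $m$ is $C^2$, and

$$w(x):=\mathbb E\big[\psi'(Y-m(x))\mid X=x\big]>0 .$$

The proof in [2] also relies on four conditions that its statement omits.

$(B.1)$ $K$ has bounded variation.

$(B.2)$ The regularity of $g$ and $m$ extends to $J$. For each $x\in J$, we have $f(x',y)\to f(x,y)$ for almost every $y$ as $x'\to x$ in $J$.

$(B.3)$ $\psi$ is continuous and $\psi'$ is bounded.

$(B.4)$ The bias bound $(H.4)$ holds.

Conditions $(B.1)$ and $(B.2)$ come with the Einmahl–Mason theorem, whose proof is adopted in [2] (see the statements in [14, Section 1.1] and [12, Section 5.1]). Condition $(B.3)$ underlies the expansion (3.13) of [2]. Condition $(B.4)$ is the display that follows (3.14) there.

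**Corollary 2.1** (Blondin's theorem) *In the setting just described, under $(B.1$–$4)$ and (2.1), the limit (2.2) holds with*

$$\sigma=\sigma_\psi(I)=\sup_{x\in I}\left\{\frac{\operatorname{Var}[\psi(Y-m(x))\mid X=x]}{g(x)\,w^2(x)}\int K^2\right\}^{1/2}.$$

The constant printed in [2] leaves out the conditioning in $w$. We read it as in formula (2.1) of that paper. The other assumptions of [2] are not needed, namely its $(A.2)$, the oddness of $\psi$ and the symmetry of the conditional densities. Its condition $\log(1/h_n)/\log\log n\to\infty$ follows from (2.1).

*-On the conditions $(B.1$–$4)$*

None of these four conditions can simply be deleted. Take $I=[-1,1]$, $h_n=n^{-1/5}$ and $Y=X+\varepsilon$, with $\varepsilon$ independent of $X$, so that $m(x)=x$. Unless we say otherwise, $X$ is uniform on $[-2,2]$, both $\varepsilon$ and $K$ are uniform on $[-1,1]$, and $\psi$ is Huber's function $\psi_6(y)=\max(-6,\min(y,6))$. Then $\hat m_n$ is the Nadaraya–Watson estimator.

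1. Let $K(s)$ be proportional to $|s|^{-1/4}$ on $0<|s|\le1$. Then $\hat m_n(x)\to Y_i$ as $x\to X_i\in I$, so the maximal deviation does not even tend to zero.

2. Without $(B.2)$, we may alter $f(x_0,\cdot)$ at a single point $x_0\in I$. This can increase $\sigma_\psi(I)$ without changing the law of the sample.

3. Let $\psi=\psi_6+\operatorname{sign}$, and let $\varepsilon$ have the standard normal density $\varphi$. Theorem 2.1 applies with $q=\frac14\int\varphi\,d\psi>gw$, so the limit is not $\sigma_\psi(I)$.

4. Let $g(x)$ be proportional to $1+\sqrt{\max(x,0)}$ on $[-2,2]$. Then $(nh_n)^{-1}\sum_iY_iK(X_i/h_n)$ has mean $ch_n^{3/2}$ for some $c>0$, and variance $O(h_n^4)$. So $\hat m_n(0)/h_n^{3/2}$ tends in probability to a positive constant. This contradicts the rate $h_n^2\sqrt{\log n}$ in (2.2).

**Remark 2.2** Our argument needs polynomial decay of $h_n$, which (2.1) guarantees. We do not reprove the results of [7] for more slowly decreasing bandwidths, nor the uniformity in $\psi$ discussed in [2, Remark 2.1].

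## 3. Proofs

The proof has three steps. We first find the maximum of a centred linear statistic on a coarse grid, along a sparse sequence of sample sizes. We then compare $S_n$ with this statistic on a fine grid. Finally, we read off the theorem from the sign of $S_n$.

We quote two textbook facts.

*Bernstein's inequality* [3, Section 2.8]. If $\xi_1,\dots,\xi_n$ are independent, $|\xi_i|\le M$ and $\sum\mathbb E\xi_i^2\le v$, then for $u>0$,

$$\mathbb P\Big\{\Big|\sum_{i=1}^n(\xi_i-\mathbb E\xi_i)\Big|>u\Big\}\le2\exp\Big(-\frac{u^2}{2v+4Mu/3}\Big).$$

*Poisson splitting* [11]. If the size of an i.i.d. sample is Poisson and independent of the observations, then the portions of the sample that fall in disjoint sets are independent.

Write

$$L_n=\log(1/h_n),\qquad a_n=\{2L_n/(nh_n)\}^{1/2},\qquad b_n=nh_na_n=(2nh_nL_n)^{1/2}.$$

By (2.1),

$$a_n\to0,\qquad b_n\to\infty,\qquad a_nb_n=2L_n,\qquad h_n^2+n^{-4}=o(a_n). \tag{3.1}$$

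For large $n$ we also have $nh_n^5\le L_n\le1/h_n$, which gives the key inequality

$$L_n\ge\tfrac16\log n. \tag{3.2}$$

Sample sizes are always taken so large that the kernel windows centred in $I$ lie in $J$. Every $O(\cdot)$ and $o(\cdot)$ is uniform in the points $x,z$ under consideration, and $C$ denotes a constant.

Let $\mathcal N=\{\lfloor e^{\sqrt k}\rfloor:k\ge1\}$. Consecutive elements of $\mathcal N$ have ratio tending to $1$, and

$$\sum_{N\in\mathcal N}N^{-\delta}<\infty\quad\text{for every }\delta>0. \tag{3.3}$$

For $N\in\mathcal N$, the *coarse grid* $G_N$ consists of $O(L_N/h_N)$ equally spaced points of $I$, including the endpoints, with step at most $h_N/L_N$. Put

$$\eta_i=\psi(Y_i-m(X_i))\,\mathbf 1\{X_i\in J\},\qquad T_N(z)=\sum_{i=1}^N\eta_i\,K\Big(\frac{z-X_i}{h_N}\Big).$$

The $\eta_i$ are bounded, and $\mathbb E[\eta_i\mid X_i]=0$ by $(H.2)$.

**Lemma 3.1** *Almost surely, as $N\to\infty$ in $\mathcal N$,*

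$$\max_{z\in G_N}\frac{T_N(z)}{q(z)\,b_N}\to\sigma .$$

**Proof.** We drop the index $N$ from $h,L,a,b$. Let $\nu$ be a Poisson variable with mean $N$, independent of the observations, and set

$$\zeta_i(z)=\frac{\eta_i}{\sigma q(z)}K\Big(\frac{z-X_i}h\Big),\qquad U(z)=\frac1b\sum_{i=1}^N\zeta_i(z),\qquad U^*(z)=\frac1b\sum_{i=1}^\nu\zeta_i(z).$$

We must show that $\max_{G_N}U\to1$. The $\zeta_i(z)$ are centred and uniformly bounded. Since $V$ is continuous,

$$\mathbb E\zeta_1^2(z)=\frac h{\sigma^2q^2(z)}\int K^2(s)V(z-hs)\,ds=h\{\rho(z)+o(1)\},\qquad\rho(z):=\frac{V(z)\int K^2}{\sigma^2q^2(z)} .$$

The function $\rho$ is continuous on $I$, with maximum $1$.

Fix $\theta>0$. We have $2L/b=a\to0$ and $Na^2h=2L$. Using $1+u\le e^u$, and then expanding the exponential to second order, we get

$$\mathbb Ee^{2\theta LU(z)}\le\mathbb Ee^{2\theta LU^*(z)}=\exp\big\{N\,\mathbb E\big(e^{\theta a\zeta_1(z)}-1\big)\big\}=e^{L(\theta^2\rho(z)+o(1))}. \tag{3.4}$$

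Now fix $0<\delta<1/2$.

*Upper bound.* The grid $G_N$ has $O(Le^L)$ points. By Markov's inequality, (3.4) with $\theta=1$, and (3.2), for large $N$,

$$\mathbb P\Big\{\max_{G_N}U>1+\delta\Big\}\le e^{L(1+o(1))}\,e^{-2L(1+\delta)}\,e^{L(1+o(1))}\le N^{-\delta/6}. \tag{3.5}$$

*Lower bound.* Let $\rho(x_0)=1$. Among the points of $G_N$ within $1/L$ of $x_0$, we can select a set $G'$ of at least $1/(ChL)=e^{L(1+o(1))}$ points that are more than $2Ah$ apart. On $G'$ we have $\rho=1+o(1)$.

For every real $u$,

$$e^{2(1-\delta)Lu}\le e^{2(1-\delta)L}\,\mathbf 1\{u>1-2\delta\}+e^{2(1-2\delta)L(u+\delta)}+e^{2L(u-\delta)} .$$

Indeed, the left side is at most the first term when $1-2\delta<u<1$, the second when $u\le1-2\delta$, and the third when $u\ge1$.

Substitute $u=U^*(z)$ with $z\in G'$, and take expectations. By (3.4), the left side gives $e^{L((1-\delta)^2+o(1))}$. Each of the last two terms gives $e^{L(1-2\delta+o(1))}$, which is negligible in comparison. Hence

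$$\mathbb P\{U^*(z)>1-2\delta\}\ge e^{L((1-\delta)^2-2(1-\delta)+o(1))}=e^{-L(1-\delta^2+o(1))}.$$

The windows centred at the points of $G'$ are disjoint, so the variables $U^*(z)$, $z\in G'$, are independent. With (3.2), this yields, for large $N$,

$$\mathbb P\Big\{\max_{G'}U^*\le1-2\delta\Big\}\le\exp\big(-e^{L(\delta^2+o(1))}\big)\le\exp\big(-N^{\delta^2/7}\big).$$

The event $\{\nu=N\}$ is independent of $U$ and has probability at least $1/(e\sqrt N)$. On this event $U^*=U$. Therefore

$$\mathbb P\Big\{\max_{G_N}U\le1-2\delta\Big\}\le e\sqrt N\exp\big(-N^{\delta^2/7}\big). \tag{3.6}$$

By (3.3), the bounds (3.5) and (3.6) are summable over $\mathcal N$. The Borel–Cantelli lemma completes the proof. □

From now on, $N=N(n)$ is the largest element of $\mathcal N$ not exceeding $n$. The monotonicity in (2.1) gives $N/n\le h_n/h_N\le1$, so

$$N/n\to1,\qquad h_N/h_n\to1,\qquad b_N/b_n\to1. \tag{3.7}$$

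The *fine grid* $F_n$ is a set of $O(n^4)$ points of $I$ that contains $G_N$ and comes within $n^{-4}$ of every point of $I$. For $x\in F_n$, let $z_x$ be a nearest point of $G_N$. The map $x\mapsto z_x$ sends $F_n$ onto $G_N$.

**Lemma 3.2** *For each $c\in\mathbb R$, almost surely,*

$$\max_{x\in F_n}\big|S_n(x;m(x)+ca_n)-T_N(z_x)+c\,q(x)\,b_n\big|=o(b_n).$$

**Proof.** Fix $x\in F_n$. Write $t=m(x)+ca_n$ and $D=S_n(x;t)-T_N(z_x)$.

*Mean.* By the mean value theorem and $(H.3)$, uniformly in $|s|\le A$,

$$r(x-h_ns;t)=r(x-h_ns;m(x))-ca_n\{q(x)+o(1)\}.$$

Integrate against $K$, and use $(H.4)$, (3.1) and $\mathbb ET_N(z_x)=0$. This gives

$$\mathbb ED=nh_n\,r_n(x;t)=-c\,q(x)\,b_n+o(b_n). \tag{3.8}$$

*Variance.* Put $K_i=K((x-X_i)/h_n)$ and $\tilde K_i=K((z_x-X_i)/h_N)$. Then $D=\sum_{i=1}^n\xi_i$, where

$$\xi_i=\{\psi(Y_i-t)-\eta_i\}K_i+\eta_i(K_i-\tilde K_i)+\mathbf 1\{i>N\}\,\eta_i\tilde K_i .$$

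The $\xi_i$ are independent and uniformly bounded. We estimate the second moments of the three terms.

For $|u-x|\le Ah_n$, the bounded function $y\mapsto\psi(y-t)-\psi(y-m(u))$ has constant sign. So, by $(H.2)$ and $(H.3)$,

$$\int\{\psi(y-t)-\psi(y-m(u))\}^2f(u,y)\,dy\le C\,|r(u;t)-r(u;m(u))|=O(h_n+a_n).$$

The first term therefore has second moment $o(h_n)$.

Since $g$ is bounded on $J$, the second term has second moment at most

$$Ch_n\int\{K(s)-K(\alpha+\beta s)\}^2ds,\qquad\alpha=\frac{z_x-x}{h_N},\quad\beta=\frac{h_n}{h_N}.$$

Here $|\alpha|\le1/L_N\to0$ and $\beta\to1$. The kernel is bounded, compactly supported and continuous off a countable set. By dominated convergence, this second moment is also $o(h_n)$.

The third term has second moment $O(h_n)$, and it is present for only $n-N=o(n)$ indices. Altogether,

$$\sum_{i=1}^n\mathbb E\xi_i^2=o(nh_n).$$

*Union bound.* Fix $\delta>0$. We have $b_n^2=2nh_nL_n$ and $b_n=o(nh_n)$. Bernstein's inequality thus gives a sequence $\lambda_n\to\infty$, not depending on $x$, such that

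$$\mathbb P\{|D-\mathbb ED|>\delta b_n\}\le2e^{-\lambda_nL_n}.$$

By (3.2), the right side is at most $2n^{-6}$ for large $n$. Its sum over $x\in F_n$ is $O(n^{-2})$. The Borel–Cantelli lemma and (3.8) complete the proof. □

**Proof of Theorem 2.1.** Replacing $(Y,m,\hat m_n,\psi(y))$ by $(-Y,-m,-\hat m_n,-\psi(-y))$ preserves (1.1), the hypotheses and $\sigma$. So it suffices to treat the sign $+$.

By (3.7) and the continuity and positivity of $q$, the ratio $q(z_x)b_N/(q(x)b_n)$ tends to $1$ uniformly on $F_n$. The two lemmas then show that, almost surely, for every rational $c$,

$$\max_{x\in F_n}\frac{S_n(x;m(x)+ca_n)}{q(x)\,b_n}\longrightarrow\sigma-c. \tag{3.9}$$

Next we pass from $F_n$ to $I$. The probability that two of $X_1,\dots,X_n$ lie in $J$ and within $n^{-4}$ of each other is at most $n^{-2}\sup_Jg$. Almost surely, this happens for only finitely many $n$.

Suppose it does not happen, and let $x,x'\in I$ satisfy $|x-x'|\le n^{-4}$. The intervals with endpoints $(x-X_i)/h_n$ and $(x'-X_i)/h_n$, for $X_i\in J$, are then pairwise disjoint. Hence

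$$\sup_{t\in\mathbb R}|S_n(x;t)-S_n(x';t)|\le\|\psi\|_\infty\,|K|_v . \tag{3.10}$$

Fix an outcome for which (3.9) holds, and for which (3.10) holds for all large $n$.

Let $c<\sigma$ be rational. For large $n$, (3.9) provides a point $x\in F_n$ with $S_n(x;m(x)+ca_n)>0$. By (1.1),

$$\hat m_n(x)-m(x)\ge ca_n .$$

Let $c>\sigma$ be rational. Given $x\in I$, choose $x'\in F_n$ with $|x-x'|\le n^{-4}$. Since $b_n\to\infty$ and $\min_Iq>0$, (3.9) and (3.10) give $S_n(x;m(x')+ca_n)<0$ for all large $n$, uniformly in $x$. By (1.1), the Lipschitz property of $m$, and (3.1),

$$\hat m_n(x)-m(x)\le ca_n+Cn^{-4}=(c+o(1))\,a_n .$$

Letting $c$ tend to $\sigma$ from both sides proves (2.2). □

**Proof of Corollary 2.1.** Since $w>0$, the monotone function $\psi$ is nondecreasing. Thus $(H.1)$, $(H.2)$ and $(H.4)$ are immediate, and it remains to check $(H.3)$.

By $(B.2)$ and Scheffé's lemma, $x\mapsto f(x,\cdot)$ is continuous from $J$ to $L^1(\mathbb R)$. Translations act continuously on $L^1$, so $(x,t)\mapsto f(x,\cdot+t)$ is continuous as well. By $(B.3)$, $\psi$ is Lipschitz, and Fubini's theorem gives

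$$r(x;t')-r(x;t)=-\int_t^{t'}\!\!\int\psi'(y)f(x,y+s)\,dy\,ds .$$

It follows that

$$\partial_tr(x;t)=-\int\psi'(y)f(x,y+t)\,dy\qquad\text{and}\qquad V(x)=\int\psi^2(y)f(x,y+m(x))\,dy$$

are continuous. On $I$ we have $q=gw>0$. Since $\psi'=0$ almost everywhere on the interval $\{\psi=0\}$, this forces $V>0$ on $I$. So $(H.3)$ holds.

Finally, $V(x)=g(x)\operatorname{Var}[\psi(Y-m(x))\mid X=x]$, and therefore $\sigma=\sigma_\psi(I)$. □
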